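# Distributed Least Squares in Polylogarithmically Many Rounds via Multiscale Projection-Based Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares problems whose data are spread over several machines arise throughout machine learning and scientific computing, and their cost is often dominated by communication. For consistent equations, accelerated projection-based consensus converges at a rate that depends only on the angles between the machines' data. In this paper, we ask whether the same is possible for general least squares, where projecting changes the solution. This is a distributed form of an old question about alternating direction methods: does their logarithmic dependence on the condition number $\kappa$ survive when the local matrices do not commute? We measure the angles at every level of regularization by one number $\chi$, and propose an algorithm that applies momentum to averaged regularized projections while recursively bisecting the range of scales. For fixed $\chi$, it reaches accuracy $\epsilon$ in $(\log\kappa)^{\frac12\log_2\chi+O(1)}\log(1/\epsilon)$ rounds. A two-machine construction shows that this exponent is optimal, up to the additive constant, among methods that combine locally computed vectors linearly. The upper bound covers constant-factor perturbations of commuting matrices, regression with unknown common principal components, and elliptic equations with rough coefficients on non-rectangular domains.

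## 1 Introduction

When a data set is divided among many machines, a round of communication can cost far more than the computation between rounds. A basic question is therefore how many rounds can be saved by letting each machine work harder on its own data.

In this paper, we study this question for least squares. Gradient-type methods with momentum take $O(\sqrt\kappa\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number. In the worst case, local computation does not improve on this [2]. Fewer rounds suffice when the local Hessians are nearly equal [3, 4, 5], but that assumption excludes heterogeneous data.

Azizan-Ruhi, Lahouti, Avestimehr and Hassibi [1] found another route for *consistent* systems. In their Accelerated Projection-Based Consensus (APC), each machine acts through a projection, which removes its local conditioning, and momentum then gives a square-root speed-up. The rate depends only on the average $X$ of the projections onto the local row spaces, that is, on angles between subspaces (see also [6]). Inconsistent systems are not covered. Replacing the local matrices by projections reweights the equations, and so changes the minimizer.

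A related difficulty is much older. If two matrices commute, the alternating direction implicit (ADI) method [7] inverts their sum with $O(\log\kappa\log(1/\epsilon))$ shifted solves in each. Birkhoff and Varga [8, 9] showed that, for elliptic equations, commutativity essentially requires separable coefficients on a rectangle. Later positive results need smooth coefficients [10] or an explicitly known commuting model problem [11]. To our knowledge, no polylogarithmic bound was known for methods that access only the given matrices, even if these are within a constant factor of a commuting pair.

Our main contribution is to determine how far the angles alone control the number of rounds. We replace $X$ by a family of averaged regularized projections, and define a heterogeneity parameter $\chi$ that equals $1/\lambda_{\min}(X)$ in the setting of APC (Section 2). We then give an algorithm, *Multiscale APC* (MAPC), and a matching lower bound (Section 3). For fixed $\chi$, the dependence on $\kappa$ is polylogarithmic, with exponent $\frac12\log_2\chi+O(1)$. In particular, the purely logarithmic bound of the commuting case fails in general. We compare with other methods in Section 4, bound $\chi$ for several classes of problems in Section 5, and treat non-quadratic costs in Section 6.

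## 2 The Setup

There are $m$ machines and a master. Machine $i$ holds $[A_i,b_i]$, where $A_i$ has $n$ columns. The goal is to minimize $\sum_i\|A_ix-b_i\|^2$, or equivalently to solve

$$Hx=f,\qquad H=\frac1m\sum_{i=1}^mH_i,\quad H_i=A_i^TA_i,\quad f=\frac1m\sum_{i=1}^mA_i^Tb_i. \tag{1}$$

We assume $\mu I\preceq H\preceq LI$ with $\mu>0$, write $\kappa=L/\mu$, and denote the solution by $x^*$. The individual $H_i$ may be singular. We write $\|x\|_B^2=x^TBx$.

For $B\succeq0$ and $s\ge0$, let $B[s]=B(I+sB)^{-1}$. Roughly, this caps the eigenvalues of $B$ at $1/s$. For $s>0$,

$$v^TB[s]v=\min_y\Big\{\|y\|_B^2+\frac1s\|y-v\|^2\Big\}. \tag{2}$$

Hence $B[s]$ is increasing and concave in $B$, and decreasing in $s$. A calculation on eigenvalues gives $B[s][r]=B[s+r]$, and $(cB)[s]\preceq cB[s]$ for $c\ge1$.

Define

$$M(s)=\frac1m\sum_{i=1}^mH_i[s],\qquad\text{so that}\qquad sM(s)=\frac1m\sum_{i=1}^mA_i^T\big(A_iA_i^T+s^{-1}I\big)^{-1}A_i .$$

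Multiplying a vector by $M(s)$ takes one round: the master broadcasts it, each machine solves one shifted system, and the master averages the replies. At one end, $M(0)=H$. At the other, $sM(s)$ tends to the matrix $X$ of APC as $s\to\infty$.

Concavity gives $M(s)\preceq H[s]$. We say that the problem has *heterogeneity at most* $\chi\ge1$ if

$$H[s]\preceq\chi M(s)\qquad\text{for all }s\ge0. \tag{3}$$

Since $sH[s]=I-(I+sH)^{-1}$, this says that the average of the local proximal steps is within a factor $\chi$ of the centralized proximal step. If every $H_i$ is a projection, then $H=X$ and $M(s)=X/(1+s)$, and the smallest valid $\chi$ is $1/\lambda_{\min}(X)$.

## 3 Multiscale Projection-Based Consensus

### 3.1 The Algorithm

By (3), $M(s)$ approximates $H$ below the level $1/s$. As in APC, momentum can correct a discrepancy of $\chi$ in $O(\sqrt\chi)$ steps. However, there are about $\log\kappa/\log\chi$ scales. Nesting one correction per scale multiplies their costs, and gives nothing better than $\sqrt\kappa$. We bisect the range of scales instead, so that the depth of nesting is only logarithmic in their number.

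Set

$$\Lambda=5\chi,\qquad k=\lceil7\sqrt\chi\,\rceil,\qquad s_j=\frac{\Lambda^j-1}{L},$$

and let $d\ge0$ be the smallest integer with $\Lambda^{2^d}\ge\kappa+1$. A *window* is an interval $[j,l]$ with integer endpoints obtained from $[0,2^d]$ by repeated bisection. To each window we attach

$$M=M(s_j),\qquad r=s_l-s_j,\qquad B=M+r^{-1}I,$$

and construct two linear maps:

- $Z$, which approximates $B^{-1}$;
- $P$, for which $Pv$ approximately minimizes $\|y\|_M^2+\|y-v\|^2/r$.

The exact minimizer is $B^{-1}v/r$, but obtaining it from $Z$ alone would require high accuracy. Carrying $P$ separately lets the whole recursion run at constant accuracy.

We first define a preconditioner $C$ and an initial guess $P^0$. For a window of length one, $C=rI$ and $P^0=I$. For a longer window, mark the objects of its left half by a prime and those of its right half by a double prime, and set

$$C=P'Z''P'^T+Z',\qquad P^0=P'P''. \tag{4}$$

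To apply $Z$ to a vector $u$, start from $y_{-1}=y_0=0$, run the momentum iteration

$$y_{i+1}=y_i+\frac{2i-1}{2i+3}(y_i-y_{i-1})+\frac{8i+4}{(2i+3)\Lambda}\,C(u-By_i),\qquad i=0,\dots,k-1, \tag{5}$$

and return $Zu=y_k$. The matrix $Z$ is symmetric, because it is a polynomial in $CB$ multiplied by $C$. Finally,

$$P=P^0+Z\big(r^{-1}I-BP^0\big),\qquad P^T=r^{-1}Z+(P^0)^T(I-BZ). \tag{6}$$

None of these matrices is formed. They are applied to vectors recursively.

> **Algorithm 1** MAPC: Multiscale Accelerated Projection-Based Consensus
>
> **Input:** $[A_i,b_i]$ on machine $i$; bounds $\mu,L,\chi$.
>
> **Initialization:** $x(0)=0$. Let $Z$ be the map of the window $[0,2^d]$.
>
> **for** $t=0,1,2,\dots$
>
> 1. Each machine sends $A_i^T(b_i-A_ix(t))$, and the master forms the average $u$.
> 2. Compute $Zu$ by (4)–(6), with one round for each product with some $M(s_j)$.
> 3. At the master: $x(t+1)\leftarrow x(t)+Zu$.

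### 3.2 Convergence Analysis

The following result needs no assumption other than (3).

**Theorem 1.** *Suppose that the heterogeneity is at most $\chi$. The map $Z$ in Algorithm 1 satisfies $\frac14H^{-1}\preceq Z\preceq\frac32H^{-1}$, and hence*

$$\|x(t)-x^*\|_H\le(3/4)^t\|x^*\|_H .$$

*Each iteration takes at most $(40\sqrt\chi)^{d+1}$ rounds.*

The proofs of the theorems and propositions are in the supplementary material.

### 3.3 Optimality

The repeated factor $\sqrt\chi$ cannot be avoided. We show this in a linear-span model of the kind used in [2]. Let $V_0$ be the span of the vectors $A_i^Tb_i$, and let

$$V_{t+1}=\operatorname{span}\{\varphi(H_i)v:\ v\in V_t,\ 1\le i\le m,\ \varphi\text{ any real function}\}.$$

A *span method* is one whose output after $t$ rounds lies in $V_t$. It may send any number of vectors per round, and may choose its coefficients with full knowledge of the problem. Gradient methods, conjugate gradients, ADMM, ADI with arbitrary shifts, and MAPC are all span methods.

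**Theorem 2.** *Let $\chi\ge600$, and let $d\ge1$ and $t\ge0$ be integers. There is a problem on two machines, with heterogeneity at most $\chi$ and condition number at most $\chi^{2^{d+1}}$, for which every $x\in V_t$ satisfies*

$$\|x-x^*\|_H\ge\frac12\exp\Big(-\frac{2(t+1)}{(\chi/600)^{d/2}}\Big)\|x^*\|_H .$$

Let $R(\chi,\kappa,\epsilon)$ be the number of rounds that the best span method needs, in the worst case over all dimensions, to guarantee $\|x-x^*\|_H\le\epsilon\|x^*\|_H$.

**Corollary 3.** *Let $\chi\ge600$, $\epsilon\le1/4$ and $D=\log\kappa/\log\chi\ge4$. Then*

$$\frac12\Big(\frac{\sqrt\chi}{25}\Big)^{\log_2D-2}\ln\frac1{2\epsilon}-1\ \le\ R(\chi,\kappa,\epsilon)\ \le\ \big(40\sqrt\chi\big)^{\log_2D+2}\Big\lceil4\ln\frac1\epsilon\Big\rceil .$$

Indeed, $(5\chi)^D\ge\kappa+1$, so the depth in Theorem 1 is at most $\log_2D+1$. For the lower bound, take $d=\lfloor\log_2D\rfloor-1$ in Theorem 2.

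Thus, for fixed $\chi$ and $\kappa\to\infty$, the optimal exponent of $\log\kappa$ is within $6$ of $\frac12\log_2\chi$. It also follows that no bound polynomial in both $\chi$ and $\log\kappa$ is possible.

### 3.4 Computational Complexity

In each round of MAPC, a machine receives one vector in $\mathbb R^n$, solves at most one shifted system, and returns one vector. Only $2^d=O(\log(2\kappa))$ shifts occur, so factorizations can be computed once and reused. The master stores $O(d+1)$ vectors. The analysis assumes exact arithmetic, and the constants have not been optimized.

## 4 Comparison with Related Methods

Table 1 summarizes the bounds.

| Method | Structure used | Rounds |
|---|---|---|
| Accelerated gradient, conjugate gradients | none | $\sqrt\kappa$ |
| Statistical preconditioning | $\lVert H_i-H\rVert\le\delta$ | $\sqrt{1+\delta/\mu}$ |
| APC | consistent equations | $\sqrt{\kappa(X)}$ |
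| ADI | $m=2$, $H_1H_2=H_2H_1$ | $\log\kappa$ |
| MAPC (proposed) | fixed heterogeneity $\chi$ | $(\log\kappa)^{\frac12\log_2\chi+O(1)}$ |

*Table 1: Number of rounds, omitting constants and the factor $\log(1/\epsilon)$.*

### 4.1 Gradient-Type Methods and Statistical Preconditioning

Methods that only multiply by $H$ need $\Omega(\sqrt\kappa\log(1/\epsilon))$ products in the worst case, even if they are randomized [12]. The methods of [3, 4, 5] precondition with local Hessians, and gain when these are close to $H$. Heterogeneity at most $2$ already allows $\delta$ to be of order $L$, as for two commuting matrices with differently ordered spectra. Their bounds then remain of order $\sqrt\kappa$. Diagonal preconditioning [13] exploits structure in the coordinate basis, whereas (3) is invariant under rotations.

### 4.2 Projection and Proximal Methods

The matrix $M(s)$ is the Hessian of an average of Moreau envelopes. For a single $s$, it underlies the modified ADMM of [1] and extrapolated federated proximal methods [14]. In general, these return the true minimizer only if the machines share one. MAPC keeps the two ingredients of APC, averaged projections and momentum, and uses them inside a preconditioner for the unmodified problem (1).

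### 4.3 Alternating Direction Methods

MAPC uses the same local operations as ADI, but combines them differently. We make no claim that the classical Peaceman–Rachford iteration attains our upper bound. The two-stage method of D'yakonov and Gunn [11] handles perturbations of a commuting pair by solving in that pair, which must therefore be known. MAPC needs only its existence.

### 4.4 Multilevel Methods

Several of our tools are standard. The form (4) is that of an auxiliary space preconditioner [15]. Polynomial stabilization at each level is due to Axelsson and Vassilevski [16]. Iteration (5) is the Chebyshev iteration of the fourth kind [17]. The path in our lower bound is the usual one [2, 18].

Approximations at geometrically spaced scales also appear in Laplacian solvers [19, 20]. There, each approximation can be made as accurate as needed by sampling more edges. Here the factor $\chi$ is fixed by the data. The new elements are the bisection of scales with the pair $(Z,P)$, and the recursive construction that proves its cost necessary.

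## 5 Problems with Bounded Heterogeneity

Unlike commutativity, bounded heterogeneity is stable under perturbation.

**Proposition 4.** *If $G_i\preceq H_i\preceq cG_i$ for all $i$, and the positive semidefinite matrices $G_i$ have heterogeneity at most $\chi$, then the $H_i$ have heterogeneity at most $c\chi$. Equal matrices have heterogeneity $1$, and commuting matrices have heterogeneity at most $m$.*

**Common principal components.** Suppose that machine $i$ has $p\ge16n$ independent rows drawn from $N(0,\Sigma_i)$. Let the $\Sigma_i$ share an unknown eigenbasis, with arbitrary positive eigenvalues, and let the $b_i$ be arbitrary. The singular values of a $p\times n$ standard Gaussian matrix lie in $[\sqrt p-2\sqrt n,\sqrt p+2\sqrt n]$ with probability at least $1-2e^{-n/2}$ [21]. Thus, with probability at least $1-2me^{-n/2}$, we have $\frac p4\Sigma_i\preceq H_i\preceq\frac{9p}4\Sigma_i$ for all $i$, and the heterogeneity is at most $9m$. For fixed $m$, polylogarithmically many rounds suffice, although the sample Hessians neither commute nor resemble one another.

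**Elliptic equations.** Let $\Omega\subset\mathbb Z^m$ be finite, extend functions on $\Omega$ by zero, and define

$$u^TH_iu=\sum_{x\in\mathbb Z^m}a_i(x)\big(u(x+e_i)-u(x)\big)^2,\qquad1\le a_i(x)\le c .$$

This is the directional splitting of a Dirichlet problem, with no smoothness assumed of the coefficients. A round consists of tridiagonal solves along the grid lines.

**Proposition 5.** *Suppose that in every lattice cube centered at a point outside $\Omega$, at least a fraction $\nu$ of the points lie outside $\Omega$. Then the heterogeneity is at most $C_m c/\nu$, where $C_m$ depends only on $m$.*

The grid points of a convex set satisfy this with $\nu=1/2$, since $y$ and $2x-y$ cannot both lie in $\Omega$ when $x$ does not. For a bounded Lipschitz domain, the exterior cone condition gives a $\nu$ independent of the mesh size $h$. Since $\kappa=O(c/h^2)$, a number of sweeps polylogarithmic in $1/h$ suffices. Multigrid also solves such equations quickly. The point here is that line solves in the given operators are enough, without coarse grids or a model problem.

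## 6 A Distributed Preconditioning for Non-Quadratic Costs

The map $Z$ is a fixed positive definite matrix, so it can precondition other methods. Suppose that machine $i$ holds a cost $F_i$ and a matrix $H_i\succeq0$ with $H_i\preceq\nabla^2F_i(x)\preceq cH_i$ for all $x$, and that the $H_i$ satisfy the assumptions of Section 2. By Theorem 1, the average cost has condition number at most $6c$ in the norm $\|\cdot\|_{Z^{-1}}$. Nesterov's method [18] in this norm therefore reduces the optimality gap by a factor $\epsilon$ in $O\big(\sqrt c\,(40\sqrt\chi)^{d+1}\log(1/\epsilon)\big)$ rounds.

## 7 Conclusion

We studied distributed least squares under a bound on the angles between the machines' data at every scale. Recursive acceleration of regularized projections makes the dependence on the condition number polylogarithmic, and a two-machine example shows that the exponent $\frac12\log_2\chi+O(1)$ is optimal for span methods. The lower bound concerns the whole class (3). We do not know whether the subclasses of Section 5 admit a smaller exponent, or whether the lower bound extends to all protocols with short messages.

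---

# Supplementary Material

## A Proof of Theorem 1

The properties of $B[s]$ and condition (3) give, for $0\le s<\tilde s$,

$$M(\tilde s)\preceq M(s)\preceq H[s]\preceq\frac L{1+sL}I,\qquad M(s)[\tilde s-s]\preceq H[\tilde s]\preceq\chi M(\tilde s). \tag{7}$$

**The momentum iteration.** After $i$ steps of (5), the error $y_i-B^{-1}u$ equals $q_i(CB)$ times the initial error, where $q_{-1}=q_0=1$ and

$$(2i+3)q_{i+1}(\lambda)=2(2i+1)(1-2\lambda/\Lambda)\,q_i(\lambda)-(2i-1)q_{i-1}(\lambda).$$

With $\lambda=\Lambda\sin^2\theta$, the solution is $q_i(\lambda)=\frac{\sin(2i+1)\theta}{(2i+1)\sin\theta}$. Writing $q=q_k$, we obtain

$$I-ZB=q(CB),\qquad\lambda q(\lambda)^2\le\frac\Lambda{(2k+1)^2}\le\frac1{32}\quad\text{for }0\le\lambda\le\Lambda. \tag{8}$$

**The invariant.** For a window, let $F(y,v)=\|y\|_M^2+\|y-v\|^2/r$. Its minimizer in $y$ is $g=B^{-1}v/r$, its minimum is $E(v)=v^TM[r]v$, and

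$$F(y,v)=E(v)+\|y-g\|_B^2 .$$

We prove by induction on the length of the window that

$$\tfrac12B^{-1}\preceq Z\preceq\tfrac32B^{-1},\qquad F(Pv,v)\le2E(v)\quad\text{for all }v. \tag{9}$$

The second property says that $\|Pv-g\|_B^2\le E(v)$. It therefore implies

$$\|Pv-y\|_B^2\le2E(v)+2\|y-g\|_B^2=2F(y,v)\qquad\text{for all }y,v. \tag{10}$$

To establish (9) for a window, it is enough to show that $C\succ0$ and

$$C\preceq\Lambda B^{-1},\qquad\|P^0v-y\|_{C^{-1}}^2\le8F(y,v)\quad\text{for all }y,v. \tag{11}$$

To see this, take $v=0$ in (11), which gives $C^{-1}\preceq8B$. The spectrum of $CB$ then lies in $[1/8,\Lambda]$, where $|q|\le1/2$ by (8). This proves the first part of (9).

Next, (6) gives $Pv-g=q(CB)(P^0v-g)$. Expand in a $C^{-1}$-orthonormal eigenbasis of $CB$, and use (8) and then (11) with $y=g$:

$$\|Pv-g\|_B^2\le\tfrac1{32}\|P^0v-g\|_{C^{-1}}^2\le\tfrac14E(v).$$

This proves the second part of (9).

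**Windows of length one.** For $[j,j+1]$ we have $r=\Lambda^j(\Lambda-1)/L$, and $M\preceq L\Lambda^{-j}I$ by (7). Hence $CB=I+rM\preceq\Lambda I$. Also, $\|P^0v-y\|_{C^{-1}}^2=\|v-y\|^2/r\le F(y,v)$. So (11) holds.

**Longer windows.** Assume (9) for both halves. Then $C\succeq Z'\succ0$. We have $M'=M$ and $r=r'+r''$. Since $s_j$ is convex in $j$, we also have $r''\ge r/2$. By (7),

$$M''\preceq M,\qquad M[r']\preceq\chi M''.$$

For any $u$, the Cauchy–Schwarz inequality gives $\|P'u\|^2/r\le\|P'u-u\|^2/r'+\|u\|^2/r''$. Hence

$$\|P'u\|_B^2\le F'(P'u,u)+\frac{\|u\|^2}{r''}\le2u^TM[r']u+\frac{\|u\|^2}{r''}\le2\chi\|u\|_{B''}^2 .$$

Equivalently, $P'(B'')^{-1}P'^T\preceq2\chi B^{-1}$. Since $B\preceq B'$, we conclude that

$$C\preceq\big(3\chi+\tfrac32\big)B^{-1}\preceq\Lambda B^{-1}.$$

For the second part of (11), note that for all $u,e,\xi$,

$$\langle P'u+e,\xi\rangle=\langle u,P'^T\xi\rangle+\langle e,\xi\rangle\le\big(\|u\|^2_{(Z'')^{-1}}+\|e\|^2_{(Z')^{-1}}\big)^{1/2}\|\xi\|_C .$$

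Therefore $\|P'u+e\|_{C^{-1}}^2\le2\|u\|_{B''}^2+2\|e\|_{B'}^2$. Apply this to

$$P^0v-y=P'(P''v-y)+(P'y-y),$$

and use (10) for each half:

$$\|P^0v-y\|_{C^{-1}}^2\le4F''(y,v)+4F'(y,y)\le4\|y\|_M^2+\frac8r\|y-v\|^2+4\|y\|_M^2=8F(y,v).$$

This completes the induction.

**Convergence.** For the window $[0,2^d]$ we have $M=H$ and $r\ge\kappa/L=1/\mu$. Thus $H\preceq B\preceq2H$, and (9) gives $\frac14H^{-1}\preceq Z\preceq\frac32H^{-1}$. So $I-ZH$ contracts the $H$-norm by a factor of at most $3/4$.

**Number of rounds.** Let $N_h$ bound the rounds needed to apply any one of $Z$, $P$, $P^T$ for a window of length $2^h$. By (4)–(6),

$$N_0\le k+1,\qquad N_h\le(4k+2)N_{h-1}+k+1 .$$

Since $k\ge7$, induction gives $N_h\le(k+1)(5k)^h$. An iteration of Algorithm 1 therefore takes at most $N_d+1\le(5k)^{d+1}\le(40\sqrt\chi)^{d+1}$ rounds. ∎

## B Proof of Theorem 2

Put $\alpha=\chi/600\ge1$ and $\rho=8\alpha$. We construct two quadratic forms $S$ and $K$ whose ratio reaches $\alpha^d$, although no single scale shows a discrepancy larger than $O(\alpha)$. We then couple copies of them along a path.

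### B.1 Two Quadratic Forms

Index the coordinates of $y\in\mathbb R^{2^d}$ by $0,\dots,2^d-1$. Set $T_0=0$ and $K_0(y)=y_0^2$. For a vector $y=(y',y'')$ split into halves, each indexed from $0$, set

$$T_{d+1}(y)=\tfrac12T_d(y')+\alpha\big[(y_0''-y_0')^2+T_d(y'')\big],\qquad K_{d+1}(y)=\tfrac12K_d(y')+\alpha K_d(y'').$$

Let $S(y)=y_0^2+T_d(y)$ and $K=K_d$. On the all-ones vector,

$$S(\mathbf 1)=1,\qquad K(\mathbf 1)=(\alpha+\tfrac12)^d. \tag{12}$$

The form $K_d$ is diagonal. Let $K_d^{\le j}$ denote its part on the coordinates $0,\dots,j$.

**Lemma 6.** *Let $\omega\in[0,1]$ and $0\le j<2^d$. For every $y$ there is a $\hat y$ that agrees with $y$ on the coordinates $0,\dots,j$ and satisfies*

$$(S+\omega K)(\hat y)\le5\alpha\,(S+\omega K^{\le j})(y).$$

*Proof.* Let $Q_d=T_d+\omega K_d$ and $z_d=\min\{Q_d(y):y_0=1\}$. Minimizing over each half gives

$$z_0=\omega,\qquad z_{d+1}=\frac{z_d}2+\frac{\alpha z_d}{1+z_d},$$

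so that $z_d\le2\alpha$ for all $d$. We show by induction on $d$ that $\hat y$ can be chosen with

$$Q_d(\hat y)\le5\alpha\,(T_d+\omega K_d^{\le j})(y)+z_dy_0^2. \tag{13}$$

The lemma follows by adding $y_0^2$, since $1+z_d\le5\alpha$.

For $d=0$, take $\hat y=y$. In the step from $d$ to $d+1$ there are two cases.

If $j<2^d$, choose $\hat y'$ by induction. Choose $\hat y''$ to minimize $(\hat y_0''-y_0)^2+Q_d(\hat y'')$, whose minimum is $\frac{z_d}{1+z_d}y_0^2$. The recursion for $z_{d+1}$ gives (13).

If $j\ge2^d$, take $\hat y'=y'$, and choose $\hat y''$ by induction with index $j-2^d$. With $\eta=y_0''-y_0$,

$$Q_{d+1}(\hat y)\le\tfrac12Q_d(y')+\alpha\eta^2+5\alpha^2\big(T_d+\omega K_d^{\le j-2^d}\big)(y'')+\alpha z_d(y_0'')^2 .$$

The first half pays for the last term:

$$\alpha z_d(y_0'')^2\le2\alpha z_dy_0^2+2\alpha z_d\eta^2\le4\alpha\big[\tfrac12Q_d(y')+\alpha\eta^2\big].$$

Since $1+4\alpha\le5\alpha$, we get $Q_{d+1}(\hat y)\le5\alpha(T_{d+1}+\omega K_{d+1}^{\le j})(y)$. ∎

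We also need the forms explicitly. Let $|v|$ be the number of ones in the binary expansion of $v$. For $v\ge1$, let the *parent* $\pi(v)$ be obtained by deleting the lowest one. Put $\eta_0=y_0$ and $\eta_v=y_v-y_{\pi(v)}$. Induction on $d$ gives

$$K(y)=\sum_va_vy_v^2,\qquad S(y)=\sum_v2^{i(v)}a_v\eta_v^2,\qquad a_v=2^{-d}(2\alpha)^{|v|}, \tag{14}$$

where $i(v)$ is the number of trailing zeros of $v$, and $i(0)=d$.

Equip $\mathbb R^{2^d}$ with the Euclidean norm

$$\|y\|^2=\sum_va_v\rho^{-v}y_v^2 .$$

From now on, $S$ and $K$ also denote the matrices of these forms in the corresponding orthonormal coordinates. Thus $K=\operatorname{diag}(\rho^v)$.

**Lemma 7.** *Let $j\ge-1$. If $y_v=0$ for all $v\le j$, then $\rho^{j+1}\|y\|^2\le4S(y)$.*

*Proof.* The entry $y_v$ is the sum of $\eta_u$ over $u=v$ and the ancestors of $v$, and only indices $u\ge j+1$ contribute. For these, $a_v\le(2\alpha)^{v-u}a_u$ and $\rho^{j+1-v}\le\rho^{u-v}$. Since $2\alpha/\rho=1/4$,

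$$\sqrt{a_v\rho^{j+1-v}}\,|y_v|\le\sum_{u\le v}2^{-(v-u)}\sqrt{a_u}\,|\eta_u| .$$

Young's convolution inequality gives $\rho^{j+1}\|y\|^2\le4\sum_ua_u\eta_u^2\le4S(y)$. ∎

**Lemma 8.** *For all $\omega\in[0,1]$ and $s\ge0$,*

$$(S+\omega K)[s]\preceq\chi\big((1-\omega)S[s]+\omega(S+K)[s]\big).$$

*Proof.* The case $s=0$ is trivial. Fix $s>0$ and a vector $x$. Let $e$ be the value at $x$ of the form $(1-\omega)S[s]+\omega(S+K)[s]$. By monotonicity,

$$x^TS[s]x\le e,\qquad\omega\,x^TK[s]x\le e .$$

By (2), there is a $y$ with $S(y)+\|x-y\|^2/s\le e$.

Let $j$ be the largest index in $\{0,\dots,2^d-1\}$ with $\rho^j\le1/s$, or $j=-1$ if there is none. Then $K^{\le j}\preceq s^{-1}I$ and $K^{\le j}\preceq2K[s]$. Therefore

$$(S+\omega K^{\le j})(y)\le S(y)+\frac2s\|x-y\|^2+4\omega\,x^TK[s]x\le6e .$$

Take $\hat y$ from Lemma 6, or $\hat y=0$ if $j=-1$. In both cases $(S+\omega K)(\hat y)\le30\alpha e$.

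If $j=2^d-1$, then $\hat y=y$. Otherwise $1/s<\rho^{j+1}$, and Lemma 7 gives

$$\frac1s\|y-\hat y\|^2\le4S(y-\hat y)\le8e+240\alpha e .$$

Using $\hat y$ in (2), we obtain

$$x^T(S+\omega K)[s]x\le30\alpha e+\frac2s\|x-y\|^2+\frac2s\|y-\hat y\|^2\le(510\alpha+18)e\le\chi e .\qquad∎$$

### B.2 The Hard Problem

On $\mathbb R^\ell$, let $\Pi_1$ be the sum of $\frac12(e_j-e_{j+1})(e_j-e_{j+1})^T$ over odd $j$ with $1\le j<\ell$, and let $\Pi_2$ be the same sum over even $j$. Both are orthogonal projections. Their average $\Delta$ is one quarter of the Laplacian of a path, and its spectrum lies in $[0,1]$. Define

$$H_i=S\otimes I+K\otimes\Pi_i\quad(i=1,2),\qquad H=S\otimes I+K\otimes\Delta .$$

**Heterogeneity.** Since $H_i=S\otimes(I-\Pi_i)+(S+K)\otimes\Pi_i$, we have

$$M(s)=S[s]\otimes(I-\Delta)+(S+K)[s]\otimes\Delta .$$

On an eigenspace of $\Delta$ with eigenvalue $\omega$, condition (3) is exactly Lemma 8.

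**Condition number.** Lemma 7 with $j=-1$ gives $S\succeq I/4$. Each index has at most $d$ children, and $a_v=2\alpha a_{\pi(v)}$, so (14) gives $S\preceq2^{d+1}(1+2\alpha d)K$. Also $K\preceq\rho^{2^d-1}I$. The condition number of $H$ is therefore at most

$$4\big(1+2^{d+1}(1+2\alpha d)\big)\rho^{2^d-1}\le32\alpha d\,2^d\rho^{2^d-1}\le\rho^{2^d+d}\le\chi^{2^{d+1}} .$$

**Right-hand side.** By (12), there is a generalized eigenvector $w$ with $Kw=\tau Sw$, $w^TSw=1$ and $\tau\ge\alpha^d$. Take

$$f=Sw\otimes e_1,\qquad A_i=H_i^{1/2},\qquad b_i=H_i^{-1/2}f .$$

Then $V_0=\operatorname{span}\{f\}$, and $x^*=w\otimes\xi$, where $(I+\tau\Delta)\xi=e_1$.

**Error after $t$ rounds.** Each $\Pi_i$ is block diagonal, with blocks of at most two consecutive indices. A function of $H_i$ can thus extend the support along the path by at most one index, and

$$V_t\subseteq\mathbb R^{2^d}\otimes\operatorname{span}\{e_1,\dots,e_{t+1}\}.$$

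In an $S$-orthonormal basis of generalized eigenvectors of $K$, the form $H$ is block diagonal, and the block belonging to $w$ is $I+\tau\Delta$. The component of any $x\in V_t$ in this block vanishes beyond index $t+1$. Define

$$\mathcal E_j=\sum_{i=j}^{\ell}\xi_i^2+\frac\tau4\sum_{i=j}^{\ell-1}(\xi_i-\xi_{i+1})^2 .$$

Then $\|x-x^*\|_H^2\ge\mathcal E_{t+2}$ and $\|x^*\|_H^2=\mathcal E_1$.

Solving the recurrence for $\xi$ shows that $\xi_i$ is proportional to $\cosh\big(\beta(\ell+\frac12-i)\big)$, where $\tau\sinh^2(\beta/2)=1$. In particular,

$$\beta\le2/\sqrt\tau\le2\alpha^{-d/2}.$$

The ratio $\xi_i/\xi_1$ is at most $2e^{-\beta(i-1)}$, and tends to $e^{-\beta(i-1)}$ as $\ell\to\infty$. By dominated convergence, $\mathcal E_{t+2}/\mathcal E_1\to e^{-2\beta(t+1)}$. For large $\ell$, the relative error is therefore at least $\frac12e^{-\beta(t+1)}$. ∎

## C Proofs of Propositions 4 and 5

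**Proposition 4.** Let $G$ be the average of the $G_i$. Then

$$H[s]\preceq(cG)[s]\preceq cG[s]\preceq\frac{c\chi}m\sum_iG_i[s]\preceq c\chi M(s).$$

The claim for equal matrices is immediate. Commuting matrices can be diagonalized together, so it remains to consider scalars $h_i\ge0$ with average $h$. For these, $h[s]\le(\max_ih_i)[s]\le\sum_ih_i[s]$. ∎

**Proposition 5.** By Proposition 4, we may take $a_i\equiv1$. Then $H_i\preceq4I$, so for $s\le1$ we have $M(s)\succeq H/5\succeq H[s]/5$.

Let $s>1$ and $\ell=\lceil\sqrt s\,\rceil$. Write $\partial_iu=u(\cdot+e_i)-u$, take norms in $\ell_2(\mathbb Z^m)$, and let $\lesssim$ hide constants that depend only on $m$. Fix $v$ supported in $\Omega$, and put $e=v^TM(s)v$. By (2), there are functions $u_i$ with

$$\|\partial_iu_i\|^2+\frac1s\|v-u_i\|^2\le me .$$

For an integer $a$, we have $\|v(\cdot+ae_i)-v\|\le2\|v-u_i\|+|a|\,\|\partial_iu_i\|$. Shifting one coordinate at a time gives

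$$\|v(\cdot+z)-v\|^2\lesssim se\qquad\text{whenever }\|z\|_\infty\le3\ell. \tag{15}$$

Let $w$ be the average of $v(\cdot+z)$ over $\|z\|_\infty\le\ell$. By telescoping, $(2\ell+1)\partial_iw$ is an average of translates of $v(\cdot+(2\ell+1)e_i)-v$. Hence (15) gives

$$\|w-v\|^2\lesssim se,\qquad\|\partial_iw\|^2\lesssim e .$$

It remains to restore the boundary condition. Let $\delta(x)$ be the $\ell_\infty$-distance from $x$ to $\mathbb Z^m\setminus\Omega$, and let $\Gamma=\{x:\delta(x)\le\ell\}$. For $x\in\Gamma$, the cube of radius $2\ell$ about $x$ contains at least $\nu(2\ell+1)^m$ points at which $v$ vanishes. Thus

$$v(x)^2\le\frac1{\nu(2\ell+1)^m}\sum_{\|z\|_\infty\le2\ell}\big(v(x+z)-v(x)\big)^2 .$$

Summing over $\Gamma$ and using (15) gives $\|v1_\Gamma\|^2\lesssim se/\nu$.

Let $\psi=\min\{1,\delta/\ell\}$ and $u=\psi w$. Then $u$ is supported in $\Omega$, while $1-\psi\le1_\Gamma$ and $|\partial_i\psi|\le1_\Gamma/\ell$. Consequently,

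$$\|u-v\|\le\|w-v\|+\|v1_\Gamma\|,\qquad\|\partial_iu\|\le\|\partial_iw\|+\frac{\|w-v\|+\|v1_\Gamma\|}\ell .$$

Using $u$ in (2), we conclude that

$$v^TH[s]v\le\frac1m\sum_i\|\partial_iu\|^2+\frac1s\|u-v\|^2\lesssim\frac e\nu .\qquad∎$$
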